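\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{result}{Result}
\newtheorem{lem}{Lemma}
\newtheorem{comm}{Comment}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf A note on optimal and minimax group testing with a few spare tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the prevalence $p$ is unknown, the minimax group size for the Dorfman procedure is $8$. For $N$ people, its largest loss against the best Dorfman design is about $0.1386N$ tests. We determine how far this loss can be reduced in the binomial model, with error-free tests and no limit on pool sizes or stages. The minimax loss over all procedures is $1+\exp\{-(1.508\ldots+o(1))\sqrt N\}$ tests, and the same expansion holds for procedures that never use more than $N+2$ tests. We also find the cost of such a guarantee. For fixed $b\ge1$ and $p<(3-\sqrt5)/2$, a procedure that never uses more than $N+b$ tests can retain, as $N\to\infty$, exactly the fraction $1-\{p/(1-p)^2\}^b$ of the expected savings of the unrestricted optimal procedure. This fraction is attained without knowing $p$. At each such $p$, a single spare test is enough to beat the best Dorfman design in a large population. The lower bounds come from an extension of Ungar's cut-off theorem to exponential moments.
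\end{abstract}

\section{Introduction}

This note asks how much has to be lost in group testing when the prevalence is unknown, and how much can be saved by a laboratory that can afford only a few more tests than it has samples.

There are $N$ people, affected independently with probability $p=1-q$. A test may be applied to any set of people, and it is positive exactly when the set contains an affected person. Everyone must be classified without error. The procedure of \citet{D43} tests disjoint groups of size $k$ and retests each member of a positive group. Its expected number of tests per person is $E(k,p)=1-q^k+1/k$ for $k\ge2$, and $E(1,p)=1$. \citet{S78} showed that the best size $k^*(p)$ is non-increasing in $p$. It equals $1$ for $p>p_D=1-3^{-1/3}\approx0.307$, and otherwise it is $\lfloor p^{-1/2}\rfloor+1$ or $\lfloor p^{-1/2}\rfloor+2$. We write $E^*(p)=E(k^*(p),p)$.

For unknown $p$, \citet{MA15} proved that $k=8$ minimizes $\sup_p\{E(k,p)-E^*(p)\}$, with a value of about $0.1386$, and they called for work on procedures with more stages. The minimax approach was later applied to the modified Dorfman and Sterrett procedures \citep{MA19}, and \citet{ABB20} gave an exact algorithm for a regret-based Dorfman problem. These papers optimize a group size within a fixed scheme. Bayesian procedures that learn $p$ during testing were given by \citet{SG66} and \citet{ST90}.

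Less is known about the class of all procedures. \citet{U60} proved that individual testing minimizes the expected number of tests if and only if $p\ge p_U=(3-\sqrt5)/2$, that is, $p\ge q^2$. Below $p_U$ the optimal procedure is not known in general. Binary splitting \citep{SG59,H72,ZP16} comes within about $5\%$ of the entropy bound \citep{A19}. Its simplest case, pairwise testing, is the optimal nested procedure just below $p_U$ \citep{YH90}, and the distribution of its number of tests was found by \citet{SC22}. Competitive group testing \citep{DH93,BHKK94} deals with an unknown number of affected people, but its guarantees are multiplicative. With a fixed group size, both the Dorfman procedure and binary splitting can exceed $N$ tests by an amount proportional to $N$.

We prove two asymptotically sharp results whose lower bounds cover arbitrary adaptive and randomized procedures, nested or not. The first gives the best expected number of tests per person when at most $N+b$ tests may ever be used, for fixed $b$ and $p$. The second gives the minimax value of the Malinovsky--Albert loss. To our knowledge neither problem has been solved before. We begin with the loss function and the classes of procedures. The proofs are in the appendices.

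\section{Loss Function}

A deterministic procedure chooses each test from the earlier outcomes and stops when the configuration $x\in\{0,1\}^N$ is determined. Here $x_i=1$ means that person $i$ is affected. A randomized procedure is a mixture of deterministic ones. Let $T=T_A$ be the number of tests used by a procedure $A$. The loss of \citet{MA15}, which is a regret in the sense of \citet{R52}, becomes for the whole population
\begin{equation}
L(A,p)=\Ex_pT_A-N E^*(p).
\end{equation}
For groups of size $8$, its supremum over $p$ is about $0.1386N$.

Let $\cP(N,b)$ be the class of procedures for which $T\le N+b$ for every configuration and every outcome of the randomization. We say that they have $b$ \emph{spare tests}. A laboratory with $N+b$ test kits can always complete such a procedure, even if the binomial model is wrong. Optimizing average performance under a worst-case constraint is in the spirit of \citet{HL52}. The minimax losses are
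\begin{equation}
V_N=\inf_A\sup_{0<p<1}L(A,p),\qquad
V_{N,b}=\inf_{A\in\cP(N,b)}\sup_{0<p<1}L(A,p).
\end{equation}

We also need a stronger benchmark than $E^*$. Let $H_N(p)$ be the minimum of $\Ex_pT$ over all procedures. Since $H_N$ is subadditive in $N$,
\begin{equation}
f(p)=\lim_{N\to\infty}\frac{H_N(p)}N=\inf_{N\ge1}\frac{H_N(p)}N
\end{equation}
exists. Thus $1-f(p)$ is the largest saving per person that is possible when $p$ is known and there is no constraint. Our results do not require a formula for $f$.

\section{Optimal Solution for a Bounded Number of Tests}

\subsection{An Exponential Inequality}

Line the people up. A \emph{pair round} tests the first two unclassified people together and, if the result is positive, tests the first one alone. There are three possibilities:
\begin{itemize}
\item with probability $q^2$, two people are classified by one test;
\item with probability $qp$, two people are classified by two tests;
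\item with probability $p$, one person is classified by two tests, and nothing is learned about the other.
\end{itemize}
Define the \emph{reserve} as $b$ plus the number of people classified minus the number of tests used. Under pair rounds it is a random walk with steps $+1$, $0$ and $-1$. For $p<p_U$ this walk reaches zero with probability $r^b$, where
\[
r=r(p)=p/q^2<1 .
\]
Larger or overlapping pools might be expected to offer a safer way of building up a reserve. The following result rules this out.

\begin{result}\label{res:exp}
Let $N\ge2$, $0<p<1$ and $\theta>1$. The inequality $\Ex_p\theta^{T}\ge\theta^N$ holds for every procedure if and only if $\theta\ge q^2/p$.
\end{result}

The proof is in Appendix~\ref{app:U}. For $p\ge p_U$, letting $\theta\downarrow1$ recovers Ungar's inequality $\Ex_pT\ge N$. Below the cut-off we may take $\theta=1/r$. If $T\le N+b$ and $\pi=\Pb_p(T\le N-s)$, then $1\le r^s\pi+r^{-b}(1-\pi)$. Hence every procedure in $\cP(N,b)$ satisfies
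\begin{equation}
\Pb_p(T\le N-s)\le\frac{1-r^b}{1-r^{b+s}},\qquad s=1,2,\ldots .
\end{equation}
The right-hand side is the gambler's ruin formula. It is attained as $N\to\infty$ by running pair rounds until the reserve is $0$ or $b+s$, and then testing individually.

\subsection{The Optimal Number of Tests per Person}

The following procedure, which we call $R_b$, does not use $p$. For large $N$, put $n=\lceil N^{2/3}\rceil$ and $\ell=\lfloor(\log_2N)/10\rfloor$.

\medskip\noindent
{\bf Step 1}: Run pair rounds while the reserve is positive and fewer than $n$ people are classified. If the reserve reaches zero, go to Step 3.

\noindent
{\bf Step 2}: Let $\hat p$ be the proportion affected among the first $n$ people. While the reserve is at least $2^\ell$ and at least $\ell$ people remain, classify the next $\ell$ people by a deterministic procedure that attains $H_\ell(\hat p)$ and makes no test whose outcome is already known.

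\noindent
{\bf Step 3}: Test the remaining people individually.

\medskip
The decision tree used in Step 2 has $2^\ell$ leaves, so it uses fewer than $2^\ell$ tests. The reserve is therefore nonnegative after every round and every block, and $R_b\in\cP(N,b)$.

\begin{result}\label{res:cap}
Fix an integer $b\ge1$ and $0<p<p_U$. Then
\[
\lim_{N\to\infty}\ \min_{A\in\cP(N,b)}\frac{\Ex_pT_A}N
=\lim_{N\to\infty}\frac{\Ex_pT_{R_b}}N=f_b(p),
\]
where
\begin{equation}\label{eq:fb}
1-f_b(p)=\left\{1-\left(\frac{p}{q^2}\right)^{b}\right\}\{1-f(p)\}.
\end{equation}
\end{result}

The proof is in Appendix~\ref{app:cap}. The minimum includes procedures designed for the true $p$, so knowledge of $p$ gives no first-order advantage. At $p=0.05$, one spare test retains $94.5\%$ of the possible savings and two retain $99.7\%$. For $p\ge p_U$, the procedure $R_b$ is within $b$ tests of the optimum $N$.

\subsection{Comparison with the Dorfman Procedure}

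The Dorfman procedure with groups of size $k\ge2$ needs $N/k$ spare tests. It turns out that one spare test is enough to do better.

\begin{result}\label{res:dorf}
For every $0<p<p_U$, we have $f_1(p)<E^*(p)$.
\end{result}

The proof is in Appendix~\ref{app:dorf}. Table~\ref{tab} illustrates the comparison. Its last three rows use \eqref{eq:fb} and the best of the binary splitting bounds \eqref{eq:split}.

\begin{table}[ht]
\caption{Expected number of tests per person in a large population, rounded to three decimals}\label{tab}
\begin{center}
\begin{tabular}{c|cccccccc}
$p$ &0.01&0.05&0.10&0.15&0.20&0.25&0.30&0.35\\ \hline
$E(8,p)$&0.202&0.462&0.695&0.853&0.957&1.025&1.067&1.093\\
$E^*(p)$&0.196&0.426&0.594&0.719&0.821&0.911&0.990&1.000\\ \hline
upper bound on $f_1$&0.090&0.329&0.540&0.694&0.813&0.901&0.957&0.992\\
upper bound on $f_2$&0.081&0.291&0.484&0.630&0.754&0.857&0.930&0.986\\
upper bound on $f$&0.081&0.289&0.476&0.614&0.728&0.821&0.888&0.956
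\end{tabular}
\end{center}
\end{table}

\section{Minimax Solution over All Procedures}\label{sec:mm}

Every procedure uses at least one test, and $E^*(p)\to0$ as $p\downarrow0$. Hence $V_N\ge1$. We show that this bound is almost attained, and we find the exponential rate of the gap. Let
\begin{equation}\label{eq:kappa}
\kappa=\min_{\lambda>0}\frac{2\sqrt\lambda}{1-e^{-\lambda}}=3.1339\ldots,\qquad
\varphi=\frac{1+\sqrt5}2=\frac1{1-p_U}.
\end{equation}
The minimum is attained at the positive root $\lambda_0=1.2564\ldots$ of $e^\lambda=1+2\lambda$.

\begin{result}\label{res:mm}
As $N\to\infty$, both $V_N$ and $V_{N,2}$ are of the form
\[
1+\exp\left\{-(\kappa\ln\varphi+o(1))\sqrt N\right\},\qquad \kappa\ln\varphi=1.508\ldots .
\]
Two spare tests are needed for this, since $\liminf_{N\to\infty}V_{N,1}\ge2$.
\end{result}

The construction uses $R_1$ at moderate prevalence. At low prevalence it uses the \emph{doubling procedure}, which adapts the doubling search of \citet{BHKK94}. A round of this procedure tests consecutive disjoint groups of sizes $1,2,4,\ldots$ until one is positive, and then finds the first affected member of that group by halving. The reserve starts at $1$. If it is zero at the end of a round, the remaining people are tested individually.

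Fix small constants $\delta,\alpha>0$, and put $m=\lfloor(1-3\delta)\kappa\sqrt N\rfloor$ and $n=\lceil N^{2/3}\rceil$. The procedure $A_\delta$ is as follows.

\medskip\noindent
{\bf Step 1}: Test all $N$ people together, and stop if the result is negative.

\noindent
{\bf Step 2}: Test the first $m$ people individually. If none is affected, finish with the doubling procedure.

\noindent
{\bf Step 3}: Otherwise test the next $n$ people individually, and let $\hat p$ be the proportion affected among them. Finish with the doubling procedure if $\hat p\le\alpha$, with $R_1$ if $\alpha<\hat p\le p_U-\delta$, and with individual tests if $\hat p>p_U-\delta$.

\medskip
Appendix~\ref{app:mm} shows that $A_\delta\in\cP(N,2)$ and that, for a suitable $\alpha=\alpha(\delta)$, its exponent approaches the optimal one as $\delta\downarrow0$.

The lower bound explains the constant. A nearly minimax procedure must almost always begin by pooling everyone. When $p$ is near $\lambda_0/N$, it can then afford only about $\kappa\sqrt N$ negative individual tests before it pools again. When $p$ is just above $p_U$, such a run has probability about $\varphi^{-\kappa\sqrt N}$, and pooling after it is a mistake.

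\section{Summary}

Once the two-stage restriction is removed, the minimax loss against the best Dorfman design falls from about $0.1386N$ tests to $1+o(1)$ tests. This remains true if no more than $N+2$ tests may ever be used. Against the stronger benchmark of the optimal procedure for a known $p<p_U$, a limit of $N+b$ tests costs asymptotically the fraction $(p/q^2)^b$ of the savings. Ungar's cut-off is the prevalence at which this fraction reaches one.

These results describe the limits of the model. Results~\ref{res:cap} and~\ref{res:mm} are asymptotic, the procedures use many stages, and $A_\delta$ uses a pool of size $N$. They do not displace a simple two-stage design where turnaround time or dilution is the main concern.

\appendix
\section{Extension of the Ungar Result}\label{app:U}

A \emph{state} is the set $F$ of configurations consistent with the outcomes so far. A person is \emph{cleared} after appearing in a negative test, and is \emph{classified} if his or her status is constant on $F$. Thus $F$ consists of the configurations that vanish on the cleared people and have an affected member in each positive test. Changing an uncleared person to affected keeps a configuration in $F$. In particular, $F$ contains the configuration $\bar x$ in which all uncleared people are affected. We use three consequences.

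\begin{enumerate}
\item[(F1)] A person is classified as unaffected exactly when cleared, and as affected exactly when he or she is the only uncleared member of some positive test.
\item[(F2)] Let $G$ be a set of unclassified people. Write $x=(y,z)$, with $y$ on $G$ and $z$ off $G$, and put $\Omega=\{z:(0,z)\in F\}$. Then $\{0,1\}^G\times\Omega\subseteq F$. Hence $\Pb_p(G\text{ is negative}\mid F)\le q^{|G|}$.
\item[(F3)] If a procedure in $\cP(N,b)$ has used $t$ tests and $U$ people are unclassified, then $t+U\le N+b$.
\end{enumerate}
To see (F3), let $i$ be unclassified. Both $\bar x$ and the configuration obtained from it by setting $x_i=0$ lie in $F$. Separating them requires a test whose only uncleared member is $i$. So at least $U$ further tests are made on $\bar x$.

Following \citet{U60}, call a deterministic procedure \emph{reasonable} if its tests contain only unclassified people and both outcomes of each test are possible. Any deterministic procedure can be made reasonable by deleting cleared people from its tests and omitting tests with known outcomes. This does not increase $T$ on any configuration. There are finitely many reasonable procedures, and for lower bounds it suffices to consider their mixtures. We call a test of two or more people a \emph{pool}.

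Let $J$ be the number of tests that clear at least two new people. The reduction above leaves $J$ unchanged, and in a reasonable procedure $J$ is the number of negative pools. The next lemma follows Ungar's idea of replacing a pool that is followed only by individual tests. The exponential cost and the reward for negative pools are the additional features.

\begin{lem}\label{lem:ex}
Let $\theta>1$ and $0<\gamma\le1$ satisfy
\begin{equation}\label{eq:cond}
q^2(\theta-\gamma)\le p\,\theta(\theta-1).
\end{equation}
From any state $F$, the cost $\sum_{x\in F}\Pb_p(x)\theta^{T(x)}\gamma^{J(x)}$ of completing the classification is minimized by a continuation that uses only individual tests. In particular, every procedure satisfies
\begin{equation}\label{eq:main}
\Ex_p\left(\theta^{T-N}\gamma^J\right)\ge1 .
\end{equation}
\end{lem}

\begin{proof}
Note that \eqref{eq:cond} implies $p\theta\ge q^2$. We use induction on $|F|$, the case $|F|=1$ being trivial.

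Let $\cC$ be a reasonable optimal continuation. Its first test $G$, of size $m$, splits $F$ into smaller states $F^+$ and $F^-$. By induction, we may assume that it is followed by reasonable optimal continuations $\cC^+$ and $\cC^-$ that use only individual tests. If $m=1$ we are done, so let $m\ge2$.

For $i\in G$, define $\cC_i$ as follows. Test $i$. If $i$ is affected, run $\cC^+$. Otherwise test $G\setminus\{i\}$, and run $\cC^+$ or $\cC^-$ according to the outcome. Omit any individual test that has already been made. It suffices to show that the average cost of the $\cC_i$ is at most the cost of $\cC$. Some $\cC_i$ is then optimal, and induction applies to the two branches of its first test.

\emph{The increase on $F^-$.} In the notation of (F2), $F^-=\{0\}\times\Omega$. Write the cost of $\cC^-$ as $q^mZ$. By optimality, any rule that identifies $z\in\Omega$ with $t(z)$ individual tests has
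\begin{equation}\label{eq:Z}
\sum_{z\in\Omega}\Pb_p(z)\theta^{t(z)}\ge Z .
\end{equation}
On $F^-$, the cost of $\cC$ is $\theta\gamma q^mZ$. The cost of $\cC_i$ is $\theta^2q^2Z$ if $m=2$, and $\theta^2\gamma q^mZ$ if $m\ge3$. The increase is therefore
\begin{equation}\label{eq:inc}
q^2\theta(\theta-\gamma)Z\quad(m=2),\qquad q^m\gamma\,\theta(\theta-1)Z\quad(m\ge3).
\end{equation}

\emph{The decrease on $F^+$.} Here $J=0$ for both $\cC$ and $\cC_i$. If $x_i=1$, the test of $i$ replaces the test of $G$, and one test is saved if $\cC^+$ would have tested $i$. If $x_i=0$, then $\cC^+$ must test $i$, so the first two tests of $\cC_i$ replace two tests of $\cC$. Thus $\cC_i$ never uses more tests than $\cC$ on $F^+$.

Suppose that $\cC^+$ tests every member of $G$ on $x$. Then $\cC_i$ saves a test for each affected $i\in G$. If $m=2$ it saves a test for both choices of $i$, because $G\setminus\{i\}$ is then an individual test.

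We now find enough such configurations. Take $z\in\Omega$ and a sequence $a\in\{0,1\}^m$ with a $1$ among its first $m-1$ entries. Run $\cC^+$, answering tests outside $G$ according to $z$, and answering the $j$th test inside $G$ by $a_j$. At every moment, declaring the untested members of $G$ affected gives some $y\ne0$. By (F2), the run is then consistent with $(y,z)\in F^+$.

The run tests all of $G$. Otherwise, changing one untested member to unaffected would leave $y\ne0$, and two configurations of $F^+$ would reach the same leaf.

Let $x_a(z)$ be the configuration at the end of the run, and let $m+t_a(z)$ be the number of tests made. The map $(a,z)\mapsto x_a(z)$ is injective, because the run on $x_a(z)$ reproduces $a$. Moreover, $\Pb_p(x_a(z))=\Pb_p(a)\Pb_p(z)$, where $\Pb_p(a)=p^{|a|}q^{m-|a|}$ and $|a|=\sum_j a_j$. For fixed $a$, the run identifies $z\in\Omega$ with $t_a(z)$ individual tests, so \eqref{eq:Z} applies to $t_a$.

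Saving a test on $x_a(z)$ lowers $\theta^T$ by $(\theta-1)\theta^{m+t_a(z)}$. Averaged over $i$, the decrease in cost is therefore at least
\[
(\theta-1)\theta^mZ\sum_a\Pb_p(a)\,w(a),
\]
where $w(a)=1$ if $m=2$, and $w(a)=|a|/m$ if $m\ge3$.

\emph{Comparison.} For $m=2$ the sum equals $p$, and \eqref{eq:cond} says that the decrease covers \eqref{eq:inc}. For $m\ge3$ the sum equals $p-pq^{m-1}/m\ge2p/3$. The ratio of the decrease to \eqref{eq:inc} is then at least
\[
\frac23\cdot\frac{p\theta}{q^2}\cdot\left(\frac\theta q\right)^{m-2}\ge1,
\]
since $\theta/q\ge\max(1/q,\,q/p)\ge3/2$. This completes the induction.

From the initial state, individual testing has $T=N$ and $J=0$, which gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:exp}]
If $\theta\ge q^2/p$, apply Lemma~\ref{lem:ex} with $\gamma=1$. Conversely, one pair round followed by individual testing gives
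\[
\Ex_p\theta^{T-N}=q^2/\theta+qp+p\theta=1+(\theta-1)(p-q^2/\theta),
\]
which is less than $1$ if $\theta<q^2/p$.
\end{proof}

\begin{comm}\label{com:U}
For $p\ge p_U$, Lemma~\ref{lem:ex} applies with $\gamma=1$ and every $\theta>1$. Among the finitely many reasonable continuations by individual tests, one is optimal along a sequence $\theta\downarrow1$. Since $(\theta^T-1)/(\theta-1)\to T$, it also minimizes the expected number of tests from the given state.
\end{comm}

\section{Optimality under a Bound on the Number of Tests}\label{app:cap}

\begin{proof}[Proof of the lower bound in Result~\ref{res:cap}]
Take $\theta>1/r$ close enough to $1/r$ that $\gamma=\theta-r\theta(\theta-1)$ is positive. Then $\gamma<1$ and \eqref{eq:cond} holds. Fix an integer $K\ge1$, and consider a reasonable procedure in $\cP(N,b)$. By \eqref{eq:main}, $1\le\theta^b\{\Pb_p(J<K)+\gamma^K\}$, so
\begin{equation}\label{eq:J}
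\Pb_p(J\ge K)\le1-\theta^{-b}+\gamma^K .
\end{equation}

Let $\tau$ be the number of tests up to and including the $K$th negative pool, with $\tau=T$ if $J<K$. We show that little is gained by time $\tau$. At that time, let
\begin{itemize}
\item $I$ be the number of individual tests and $Q$ the number of positive pools;
\item $C$ be the total size of the negative pools;
\item $D$ be the number of people classified as affected without an individual test;
\item $U$ be the number of unclassified people.
\end{itemize}
Then $N=I+C+D+U$ and $\tau\ge I+Q$. The constants in the $O$-terms below depend only on $p$, $b$ and $K$.

First, put $h=3\ln N/\ln(1/q)$. Negative pools of size at most $h$ contribute at most $Kh$ to $C$. By (F2), each test is a negative pool of size greater than $h$ with probability at most $N^{-3}$. Hence
\[
\Ex_pC\le Kh+(N+b)N\cdot N^{-3}=O(\log N).
\]

Second, suppose that person $i$ is counted in $D$ on the configuration $x$. By (F1), $i$ is the only affected member of one of the first $\tau$ tests. Let $v$ be the node of the decision tree at which this first happens, and let $G_v$ be the pool tested there. Setting $x_i=0$ changes no earlier outcome. The new configuration therefore reaches $v$, makes $G_v$ negative, and has probability $(q/p)\Pb_p(x)$. Summing over $i\in G_v$ and over the pool nodes $v$ preceded by fewer than $K$ negative pools gives
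\[
\Ex_pD\le\frac pq\sum_v|G_v|\,\Pb_p(v\text{ is reached and }G_v\text{ is negative})=\frac pq\,\Ex_pC .
\]

Third, (F3) gives $I+Q+U\le N+b$, that is, $Q\le b+C+D$. So $\Ex_pD$ and $\Ex_pQ$ are also $O(\log N)$.

We now reveal extra information at time $\tau$. While some positive pool has no member classified as affected, reveal the status of one of its unclassified members. Let $S$ be the number of people revealed. By (F2), each is affected with conditional probability at least $p$, and at most $Q$ of them are affected. Hence $\Ex_pS\le\Ex_pQ/p$. By (F1), at most $Q$ further people become classified by deduction. At least $U-S-Q$ people thus remain unclassified.

Every positive test now contains a person known to be affected. Conditionally on all the information, the unclassified people are therefore independently affected with probability $p$. The remaining tests of the original procedure must classify them, and $H_u(p)\ge uf(p)$ for every $u$. It follows that
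\[
\Ex_pT\ge\Ex_pI+f(p)\,\Ex_p(U-S-Q)\ge N-\{1-f(p)\}\Ex_pU-O(\log N).
\]
Since $U=0$ when $J<K$, we have $\Ex_pU\le N\Pb_p(J\ge K)$. By \eqref{eq:J},
\[
\liminf_{N\to\infty}\min_{A\in\cP(N,b)}\frac{\Ex_pT_A}N\ge1-\{1-f(p)\}(1-\theta^{-b}+\gamma^K).
\]
Let $K\to\infty$ and then $\theta\downarrow1/r$.
\end{proof}

The upper bound in Result~\ref{res:cap} follows by letting $d\to\infty$ in the next lemma. The uniformity will be needed in Appendix~\ref{app:mm}.

\begin{lem}\label{lem:up}
Fix integers $b,d\ge1$. Uniformly for $p$ in any compact subset of $(0,p_U)$,
\[
\Ex_pT_{R_b}/N\le1-(1-r^b)\{1-H_d(p)/d\}+o(1).
\]
\end{lem}

\begin{proof}
Choose $c>0$ with $q^2-p\ge6c$ on the compact set. All estimates below are uniform on this set.

If pair rounds are continued forever, the reserve has drift at least $6c$ and reaches zero with probability $r^b$. Classifying $n$ people takes between $n/2$ and $n$ rounds. By Hoeffding's inequality, with probability $1-o(1)$ the walk is at least $2cn$ at all these times, and $|\hat p-p|\le N^{-1/4}$. So with probability at least $1-r^b-o(1)$, Step 2 begins with a reserve of at least $2cn$ and with such an estimate.

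Condition on any such history. The outcomes of a pair round depend only on the people it classifies, so the remaining people still follow the binomial model. The distributions of a block under $p$ and $\hat p$ are within $\ell N^{-1/4}$ in total variation. Since $2^\ell\le N^{1/10}$, the expected number $\mu$ of tests per block satisfies
\[
\mu\le H_\ell(p)+2\cdot2^\ell\,\ell N^{-1/4}=H_\ell(p)+o(1).
\]
One pair round followed by individual tests shows that $H_\ell(p)\le\ell-6c$. Hence $\mu\le\ell$ for large $N$.

In Step 2 the reserve thus has independent increments with nonnegative mean and variance at most $4^\ell\le N^{1/5}$. By Kolmogorov's inequality, the probability that it falls by $cn$ from its initial value within $N$ blocks is at most $N^{6/5}/(cn)^2=o(1)$. As $cn\ge2^\ell$ for large $N$, Step 2 leaves fewer than $\ell$ people with probability $1-o(1)$.

The conditional expectation of $T$ is therefore at most $N\mu/\ell+o(N)$. Since $H_\ell\le\ell H_d/d+d$, this is at most $NH_d(p)/d+o(N)$. On all other histories, $T\le N+b$.
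\end{proof}

\section{One Spare Test and the Dorfman Procedure}\label{app:dorf}

We use the standard binary splitting bounds \citep{ZP16,A19}. Test the next $m$ people. If the group is positive, locate its first affected member and return those after that member to the line. Such a round classifies $(1-q^m)/p$ people on average. For $m=2^j$, halving uses $1+j(1-q^m)$ tests on average. For $m=3$, testing the first person and then, if necessary, the second uses $2+q-2q^3$ tests on average. By the renewal reward theorem,
\begin{equation}\label{eq:split}
f(p)\le jp+\frac p{1-q^{2^j}}\quad(j\ge1),\qquad
1-f(p)\ge\frac{2q^3+q^2-1}{1+q+q^2}.
\end{equation}

Next, $q^k\le1/(1+kp)$ gives $E(k,p)\ge(p+1/k)+p/(p+1/k)-p$ for $k\ge2$. Together with $E(k,p)\le kp+1/k$ at $k=\lceil p^{-1/2}\rceil$, this yields
\begin{equation}\label{eq:sqrt}
2\sqrt p-p\le E^*(p)\le2\sqrt p+p .
\end{equation}
Finally, $E^*$ is a minimum of concave functions, so it is concave and continuous on $(0,1)$.

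\begin{proof}[Proof of Result~\ref{res:dorf}]
{\it For $1/8\le p<p_U$.} By Samuels' result, $k^*(1/8)$ is $3$ or $4$, and $E(3,1/8)=0.6634\ldots<E(4,1/8)=0.6638\ldots$. Hence $k^*(p)\le3$. Since $E(2,p)-E(3,p)=1/6-pq^2>0$, we have $E^*(p)=\min\{1,E(3,p)\}$. Now $f_1(p)<1$, because $r<1$ and $f(p)<1$. Also, by \eqref{eq:split},
\begin{align*}
E(3,p)-f_1(p)&\ge\frac{q^2+q-1}{q^2}\cdot\frac{2q^3+q^2-1}{1+q+q^2}-q^3+\frac13\\
&=\frac{p\{3(1-q^2-q^3)^2+pq^2\}}{3q^2(1+q+q^2)}>0 .
\end{align*}

{\it For $1/20\le p\le1/8$.} Here $r\le4p/3$. Taking $j=2$ in \eqref{eq:split} gives $f(p)\le2p+1/(4-6p)\le1/4+5p/2$. Therefore
\[
f_1(p)\le\frac14+\frac{7p}2-\frac{10p^2}3
=\frac{31}{120}+\frac{19p}6-\frac{10}3\left(p-\frac1{20}\right)^2 .
\]
The line $31/120+19p/6$ takes the values $0.4166\ldots$ and $0.6541\ldots$ at the two endpoints. These are smaller than $E^*(1/20)=E(5,1/20)=0.4262\ldots$ and $E^*(1/8)=0.6634\ldots$. By concavity, $E^*$ lies strictly above the line on the whole interval.

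{\it For $p\le1/20$.} Write $\log_2(1/p)=j+u$ with $j$ an integer and $0\le u<1$. From \eqref{eq:split} and $q^m\le1/(1+mp)$,
\[
f(p)\le jp+2^{-j}+p=p\{\log_2(1/p)+2^u-u+1\}\le p\{\log_2(1/p)+2\}.
\]
Also $f_1\le f+r$ and $r\le1.11p$. By \eqref{eq:sqrt}, it suffices that $\sqrt p\,\{\log_2(1/p)+4.11\}<2$. The left-hand side is increasing in $p$ and equals $1.885\ldots$ at $p=1/20$.
\end{proof}

\section{Behavior of the Minimax Loss}\label{app:mm}

\begin{lem}\label{lem:dbl}
On $s\ge1$ people, the doubling procedure uses at most $s+1$ tests. Moreover, $T\le1+\log_2s+Y$, where $Y\ge0$ and
\[
\Ex_pY\le sp\{1+2\log_2(1/p)+2q^{-5}\}.
\]
\end{lem}

\begin{proof}
Pad the end of the line with fictitious unaffected people. If $s'$ real people remain and none is affected, the round clears them with $1+\lfloor\log_2s'\rfloor\le s'$ tests and the procedure ends.

Otherwise let the first affected person be in position $g$. The round classifies $g$ people with $1+2\lfloor\log_2g\rfloor$ tests. The reserve changes by $-1$ for $g=2,4$, by $0$ for $g=1,3,5$, and by at least $1$ for $g\ge6$. It is therefore nonnegative after every round, which gives $T\le s+1$. Comparison with a simple random walk shows that the reserve reaches zero with probability at most $2p/q^5$.

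If $\nu$ people are affected, concavity of the logarithm shows that the rounds that find an affected person use at most $\nu\{1+2\log_2(s/\nu)\}$ tests in total (read as $0$ if $\nu=0$). Let $Y$ be this quantity, plus $s$ if the reserve reaches zero. Jensen's inequality in $\nu$ gives the bound on $\Ex_pY$.
\end{proof}

Since $V_N\le V_{N,2}$, the expansion in Result~\ref{res:mm} follows from an upper bound on $V_{N,2}$ and a lower bound on $V_N$.

\begin{proof}[Upper bound on $V_{N,2}$]
Fix $0<\delta<0.03$, so that $p_U-2\delta>p_D$. Choose $0<\alpha<0.1$ so small that, for $p\le2\alpha$,
\[
E^*(p)\ge(2-\delta)\sqrt p,\qquad \sqrt{-\ln q}\le(1+\delta)\sqrt p,
\]
and the bound on $\Ex_pY$ in Lemma~\ref{lem:dbl} is at most $\delta s\sqrt p$.

Let $T'$ be the number of tests that Steps 2 and 3 of $A_\delta$ would use if they were run on every configuration. Then $T=1+T'1_{\{x\ne0\}}$ and $T'\le N+1$, so $A_\delta\in\cP(N,2)$. Define $\hat p$ on every configuration as the proportion affected among people $m+1,\ldots,m+n$. The decision to use a given finishing procedure is independent of the people to whom it is applied.

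{\it For $p\le\alpha/2$.} By Lemma~\ref{lem:dbl},
\[
\Ex_pT-1\le(m+1+\log_2N)(1-q^N)+n\min(1,mp)+\delta N\sqrt p+(N+1)\Pb_p(\hat p>\alpha).
\]
Taking $\lambda=-N\ln q$ in \eqref{eq:kappa} gives $\kappa(1-q^N)\le2(1+\delta)\sqrt{Np}$. The first term is thus at most $(2-3\delta)N\sqrt p$ for large $N$. The second is at most $n\sqrt{mp}=O(N^{11/12})\sqrt p$. By Chebyshev's inequality, the fourth is at most $4(N+1)p/(n\alpha^2)=o(N)\sqrt p$. The sum is at most $(2-2\delta+o(1))N\sqrt p$, uniformly in $p$. Hence $L(A_\delta,p)\le1$ throughout this range for large $N$.

{\it For $p>\alpha/2$.} Put $\rho=\min(\alpha,\delta)/2$. Let $B$ be the event that the first $m$ people are all unaffected or that $|\hat p-p|>\rho$. By Hoeffding's inequality,
\[
\Pb_p(B)\le q^m+2e^{-2n\rho^2}.
\]
Outside $B$, the doubling procedure is chosen only if $p\le3\alpha/2$, the procedure $R_1$ only if $p\le p_U-\delta/2$, and individual testing only if $p>p_U-2\delta$.

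By Result~\ref{res:dorf}, each $p\in[\alpha/2,p_U-\delta/2]$ has a $d$ such that
\[
1-(1-r)\{1-H_d(p)/d\}<E^*(p).
\]
Both sides are continuous, so finitely many values of $d$ cover the interval with a uniform margin. Lemmas~\ref{lem:up} and~\ref{lem:dbl} now give an $\eta>0$, independent of $p$, with the following property for large $N$. Given any outcome of the first $m+n$ people that lies outside $B$ and selects the doubling procedure or $R_1$, the conditional expectation of $T'$ is at most $N\{E^*(p)-\eta\}$.

If $p\le p_U-2\delta$, it follows that $L(A_\delta,p)\le1$ for large $N$, because $\Pb_p(B)\to0$ uniformly. If $p>p_U-2\delta$, then $E^*(p)=1$. In that case $T'$ has conditional expectation at most $N$ outside $B$, and $T'\le N+1$ on $B$. So $L(A_\delta,p)\le1+\Pb_p(B)$.

Combining the cases, for large $N$,
\[
V_{N,2}\le1+(\varphi^{-1}+2\delta)^m+2e^{-2n\rho^2}.
\]
Since $n/\sqrt N\to\infty$, letting $N\to\infty$ and then $\delta\downarrow0$ gives the required exponent.
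\end{proof}

\begin{proof}[Lower bound on $V_N$]
Fix $0<\delta\le1/2$ and put $M_0=\lceil(1+\delta)\kappa\sqrt N\rceil$. Consider a mixture of reasonable procedures whose loss is at most $1+\varepsilon$ for all $p$. We seek an exponentially small lower bound on $\varepsilon$, so we may assume that $\varepsilon\le\delta/4$. Write $\Pr$ for probability with respect to the mixture.

Let $W$ be the event that the first test contains everyone. Outside $W$, at least two tests are made on $x=0$. Letting $p\downarrow0$ therefore gives
\begin{equation}\label{eq:W}
1+\varepsilon\ge2-\Pr(W).
\end{equation}

For a procedure in $W$, follow the positive outcome of the first test, and then follow negative outcomes for as long as the tests are individual. Let $M$ be the number of these individual tests. Unless $M=N-1$, this path ends at a node $v$ that tests a pool $G$.

{\it At $p=\lambda_0/N$.} A procedure in $W$ with $M\ge M_0$ has
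\[
\Ex_pT\ge M_0(q^{M_0}-q^N)=(1+\delta+o(1))\,2\sqrt{\lambda_0N}.
\]
By \eqref{eq:sqrt}, the mixture has $\Ex_pT\le2\sqrt{\lambda_0N}+O(1)$. Hence $\Pr(W,\,M\ge M_0)\le1/(1+\delta)+o(1)$. With \eqref{eq:W}, this gives, for large $N$,
\begin{equation}\label{eq:M}
\Pr(W,\,M<M_0)\ge\delta/3 .
\end{equation}

{\it At a fixed $p>p_U$.} Consider a procedure in $W$ with $M<M_0$, and put $k=|G|$. Keep the path to $v$ and the test at $v$. By Comment~\ref{com:U}, all other branches can be replaced by reasonable individual testing without increasing $\Ex_pT$. For the resulting procedure,
\[
T=1+1_{\{v\text{ is reached}\}}+N-X,
\]
where $X$ is the number of people never tested individually. The node $v$ is reached with probability $q^M-q^N$.

Configurations with at most one affected person have total probability at most $Nq^{N-1}$, so they contribute at most $N^2q^{N-1}$ to $\Ex_pX$. On any other configuration, a person can go untested only if $v$ is reached and the person belongs to $G$. In addition, either $G$ is negative or the person is its only affected member.

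The first possibility contributes at most $kq^{M+k}$. For each configuration off $G$, the second occurs for at most one configuration on $G$, since two such configurations would give the same outcomes throughout. It therefore contributes at most $pq^{M+k-1}$.

The quantity $kq^k+pq^{k-1}=q^{k-1}\{1+(k-1)q\}$ is decreasing in $k$, because successive ratios are at most $q(1+q)<1$. For $k\ge2$ it is thus at most $q+q^2$. We obtain
\[
\Ex_pT\ge N+1+(p-q^2)q^{M_0}-2N^2q^{N-1}.
\]
For the other procedures in $W$, the same argument with only the first test retained gives $\Ex_pT\ge N+1-N^2q^{N-1}$. Procedures outside $W$ have $\Ex_pT\ge N$.

Averaging over the mixture and using \eqref{eq:W}, \eqref{eq:M} and $E^*(p)=1$, we get
\[
2\varepsilon\ge\frac\delta3(p-q^2)q^{M_0}-2N^2q^{N-1}.
\]
The last term is negligible. So $V_N>1$ for large $N$, and
\[
\liminf_{N\to\infty}N^{-1/2}\ln(V_N-1)\ge(1+\delta)\kappa\ln q .
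\]
Let $\delta\downarrow0$ and $p\downarrow p_U$.
\end{proof}

\begin{proof}[Lower bound on $V_{N,1}$]
Let $N\ge2$, and consider a reasonable procedure in $\cP(N,1)$ whose first test contains everyone. If this test is positive, then $t+U=N+1$ in the notation of (F3). Individual tests preserve this equality unless the last person is classified by deduction. A further pool could be positive, in which case it would classify nobody and violate (F3). Hence no further pool is tested, and $T\ge N$ whenever $x\ne0$.

At $p=1/N$, a mixture in $\cP(N,1)$ therefore has loss at least $\Pr(W)(1-e^{-1})N-2\sqrt N-1$. If its largest loss is at most $2$, then $\Pr(W)=O(N^{-1/2})$. As in \eqref{eq:W}, its largest loss is then at least $2-O(N^{-1/2})$.
\end{proof}

\end{document}
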